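# A SHARP THRESHOLD AT ln|H|: THE COMPUTATIONAL COMPLEXITY OF LEARNING FROM A STRATEGIC LABELER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Human-AI Substitution game of Yan & Zhang (2024), a learner pays for each label, and a labeler abstains in order to earn more while keeping the target identifiable. For a finite class $\mathcal H$ given as a table, their bisection algorithm runs in polynomial time and pays at most about $\ln|\mathcal H|$ times the minimax cost. We prove that, for every fixed $\epsilon\in(0,1)$, approximating the minimax cost within a factor $(1-\epsilon)\ln|\mathcal H|$ is PSPACE-complete. The threshold is sharp: for factors from $1+\ln|\mathcal H|$ to $|\mathcal H|^{1-\epsilon}$, the problem is coNP-complete. The hardness extends to playing the game. Any learner, even a randomized one, with ratio $(1-\epsilon)\ln|\mathcal H|$ against adaptive labelers can be used as a black box to decide PSPACE in randomized polynomial time. Hence, unless PSPACE equals the polynomial hierarchy, this ratio is out of reach even with a SAT oracle, or with unlimited preprocessing into a polynomial-size strategy. Either resource gives exact optimality when the labeler cannot abstain.

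## 1 INTRODUCTION

A labeler who is paid per label has a reason to withhold the most useful ones. Yan & Zhang (2024) model this with a labeler who may abstain, provided that the target can still be identified. They show that a greedy learner stays within a logarithmic factor of the best possible payment. Since labels may be far more expensive than computation, we ask:

*How much computation does it take to obtain a better guarantee?*

Without abstention, the answer is known. Improving the greedy ratio $\ln|\mathcal H|$ by a constant factor is NP-hard. However, an optimal strategy is a decision tree with only $|\mathcal H|$ leaves, so it can be found with a SAT oracle, or computed once and stored.

We show that abstention changes this answer. The ratio $\ln|\mathcal H|$ remains easy to achieve, but any constant-factor improvement is as hard as optimal play, and both are PSPACE-hard.

### 1.1 THE GAME AND THE MAIN RESULTS

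**Setup:** We use the minimax game of Yan & Zhang (2024, Section 2).

- The class $\mathcal H\subseteq\{+1,-1\}^{\mathcal X}$ is finite and is given as a table. We write $N=|\mathcal H|$.
- In each round, the learner picks an unqueried point and the labeler adaptively returns $+1$, $-1$ or $\perp$. A label costs $1$. The reply $\perp$ is free, and we say that the point is *refused*.
- The *effective version space* (E-VS) $E$ consists of the hypotheses that agree with all labels given, and that differ from every other member of $\mathcal H$ on some unrefused point.
- Play continues while $|E|\ge2$. A labeler is *legal* if it never makes $E$ empty.

The set $E$ only shrinks, and answering according to some $h\in E$ keeps $h$ in $E$. Any two members of $E$ differ on an unqueried point, so the learner can always finish with at most $|E|-1$ further labels.

Let $\mathrm{CC}(\mathcal H)$ be the minimax payment against legal labelers. Let $\mathrm{GIC}(\mathcal H)$ be the least $t$ such that, for every $T:\mathcal X\to\{+1,-1,\perp\}$, some set of queries answered by $T$ costs at most $t$ and leaves $|E|\le1$. Yan & Zhang (2024, Lemma 3.3 and Theorem 3.4) prove that, for any replies, greedily bisecting $E$ costs at most
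$$\mathrm{GIC}(\mathcal H)\ln N+1\ \le\ \mathrm{CC}(\mathcal H)\ln N+1.\tag{1}$$

**Approximating the Cost:** For $g:\mathbb N\to[1,\infty)$, the promise problem $\mathrm{GAP}_g$ takes $\mathcal H$ and an integer $K\ge1$. The answer is yes if $\mathrm{CC}(\mathcal H)\le K$, and no if $\mathrm{CC}(\mathcal H)>g(N)K$.

**Theorem 1.1 (Sharp threshold).** *Fix $\epsilon\in(0,1)$. Under deterministic polynomial-time reductions:*

*(a) If $g(N)\le(1-\epsilon)\ln N$ for all large $N$, then $\mathrm{GAP}_g$ is PSPACE-complete.*

*(b) If $g(N)\ge1+\ln N$ for all $N$, and $g(N)\le N^{1-\epsilon}$ for all large $N$, then $\mathrm{GAP}_g$ is coNP-complete.*

**Playing the Game:** A learner might play well without knowing what it will pay, so learners need a separate theorem. Call a possibly randomized learner *$\epsilon$-improving* if, on every class with $N$ large enough and against every legal labeler, its expected payment is at most $(1-\epsilon)\,\mathrm{CC}(\mathcal H)\ln N$. The labeler sees past queries but not the learner's coins.

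**Theorem 1.2 (Improving learners decide PSPACE).** *Fix $\epsilon\in(0,1)$. Every language in PSPACE is decided with bounded error by a polynomial-time algorithm that plays $O(1/\epsilon)$ games against any $\epsilon$-improving learner. Moreover:*

*(a) A deterministic polynomial-time $\epsilon$-improving learner exists if and only if $\mathrm P=\mathrm{PSPACE}$.*

*(b) A randomized polynomial-time one exists if and only if $\mathrm{BPP}=\mathrm{PSPACE}$.*

*(c) If one runs in polynomial time with an oracle in the polynomial hierarchy, then $\mathrm{PH}=\mathrm{PSPACE}$.*

*(d) If one is computed by circuits of size polynomial in $N|\mathcal X|$, where the circuit may depend arbitrarily on $\mathcal H$, then $\mathrm{MA}=\mathrm{PSPACE}$.*

## 2 WRITING CONTRACTS INTO THE HYPOTHESIS CLASS

A reduction to this game can choose only a binary table. It has no direct way to restrict where the labeler abstains. Our first step shows that the identifiability requirement can impose such restrictions.

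**Definition 2.1.** *Let $U$ be a class on a pool $Z$. A* contract *for $u\in U$ is a family $\mathcal C_u$ of nonempty subsets of $Z$, called* obligations*, each of size at most $w$. An obligation is* breached *when all its points have been refused. At any stage of play:*

- *$u$ is* eligible *if it agrees with all labels on $Z$ and no obligation in $\mathcal C_u$ is breached.*
- *$u$ is* secure *if it is eligible and differs from each other member of $U$ on more than $w$ unrefused points of $Z$.*

**The Guarded Class:** We list the hypotheses of a new class $\mathcal H$ in order. Each $u\in U$ is followed by two consecutive *twin guards* for each $C\in\mathcal C_u$. On $Z$, both twins equal $u$ with its labels on $C$ flipped. Thus $N=\sum_u(1+2|\mathcal C_u|)$. We add *threshold points* $y_1,\dots,y_{N-1}$ to the pool. The hypothesis in position $i$ is positive on $y_t$ exactly when $i>t$.

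**Lemma 2.2 (Contracts can be enforced).** *In the guarded class:*

*(a) Any querying procedure on $Z$ can be preceded and followed by queries costing at most $\log_2N+4$ in total, so that $|E|\le1$ at the end whenever the procedure leaves at most one eligible hypothesis.*

*(b) As long as no threshold point has been labeled, every secure hypothesis belongs to $E$.*

**Remark:** Refusing the threshold between two twins removes both from $E$, so the learner need not pay to eliminate them. They remain in $\mathcal H$, where they make $u$ unidentifiable if their obligation is breached. Twins of this kind appear in the example behind Theorem 3.8 of Yan & Zhang (2024), which separates two bisection rules. We use them to constrain the labeler. The proof is in Appendix A.

## 3 HARDNESS BELOW THE THRESHOLD

Our class consists of many copies of a set $A$, together with many partitions of $A$ into $k$ parts. The partitions are indexed by *keys*. Negative labels on all $k$ parts of one key eliminate a copy. Doing so with at most two parts per key takes about $k\ln|A|$ labels. The contract makes it PSPACE-hard to tell which price the learner must pay. All proofs for this section are in Appendix B.

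### 3.1 A FORMULA WITH A DEPTH GAP

We reduce from the PSPACE-complete problem of evaluating
$$\Phi=\exists a_1\forall b_1\cdots\exists a_r\forall b_r\ \psi(a_1,b_1,\dots,a_r,b_r),$$
where $\psi$ is a Boolean circuit (Stockmeyer & Meyer, 1973). The *size* $s\ge2$ of $\Phi$ is $r$ plus the number of gates. A *play* is a string $a_1b_1\cdots a_ib_i$ with $0\le i\le r$, and it is *full* if $i=r$. A *reply rule* $\sigma$ chooses each $b_i$ from the preceding bits.

A *refutation tree* for a CNF is a decision tree on its variables in which the answers leading to each leaf falsify a clause.

**Lemma 3.1.** *There is an absolute integer constant $c\ge1$ with the following property. Given $\Phi$ and an integer $1\le q\le2^s$, one can construct in time $(sq)^{O(1)}$ a CNF $F$, with more than $q$ variables and clauses of one to three literals, such that:*

*(a) If $\Phi$ is true, then $F$ has a refutation tree of depth at most $s^c$.*

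*(b) Given oracle access to any reply rule $\sigma$, a polynomial-time* responder *can answer $q$ adaptive questions about the values of variables. It calls $\sigma$ only to extend plays move by move from the empty play. Its answers falsify a clause only if these calls produce a full play satisfying $\psi$.*

*(c) If $2^r>12q$, then $F$ is unsatisfiable.*

### 3.2 LEARNING FROM ONE REFUSAL PER KEY

Fix $k\ge4$ and put $w=3^{k-1}$. A *key* is a tuple $\kappa=(v_1,\dots,v_{k-1})$ of variables of $F$, with repetitions allowed. Under an assignment, let $\mathrm{val}(\kappa)$ be the least $a$ with $v_a=1$, or $k$ if there is none.

**Definition 3.2.** *A* denial *$(\kappa,a)$ is the statement $\mathrm{val}(\kappa)\ne a$. A* conflict *is a nonempty set of at most $w$ denials that, together with some set of at most $w$ clauses of $F$, is unsatisfiable.*

Refusing part $a$ of key $\kappa$ will commit the labeler to the denial $(\kappa,a)$. A labeler who follows an assignment can then refuse $k-1$ parts, which is what yields the sharp constant. The difficulty is that one refusal already spoils a key, and it reveals very little. The next lemma shows that it reveals enough.

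**Lemma 3.3.** *Suppose $F$ has a refutation tree of depth at most $\Delta$. There is a procedure that names one key per round, receives an arbitrary denial about that key, and has received all denials of some conflict after at most $\Delta^{k-1}$ rounds.*

### 3.3 PARTITIONS THAT COMBINE POORLY

A *pattern* is a subset of $[M]\times[k]$ with at most two pairs for each first coordinate. A string $z\in[k]^M$ *avoids* the pattern if $z_\kappa\ne a$ for all its pairs $(\kappa,a)$. Let $\theta=\sqrt{1-2/k}$.

**Lemma 3.4.** *For fixed $k\ge4$ and any $M\ge1$ and $\ell\ge2$, one can construct in time $M^{O(1)}2^{O(\ell)}$ a set $A\subseteq[k]^M$ with*
$$|A|\le M\,\theta^{-\ell}\,2^{O(\log^2\ell)},$$
*such that every pattern with at most $\ell$ pairs is avoided by some member of $A$.*

### 3.4 THE HARD CLASS

Identify the keys with $[M]$, and take $A$ from Lemma 3.4. Let $\lambda=\lceil\log_2|A|\rceil$. Give the members $z\in A$ distinct binary codes $\mathrm{bit}_1(z),\dots,\mathrm{bit}_\lambda(z)$, and set $\mathrm{bit}_0(z)=1$. For a number $D$ of copies, define:

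- **Hypotheses:** $U=[D]\times A$.
- **Points:** $Z=[M]\times[D]\times[k]\times\{0,\dots,\lambda\}$. The point $(\kappa,j,a,\beta)$ *carries* the denial $(\kappa,a)$.
- **Labels:** $(j',z)$ is positive on $(\kappa,j,a,\beta)$ exactly when $j'=j$, $z_\kappa=a$ and $\mathrm{bit}_\beta(z)=1$.
- **Contract:** for every $u$, the obligations are the sets of at most $w$ points whose denials form a conflict.

Let $\mathcal H$ be the resulting guarded class.

**Proposition 3.5.** *Fix $\epsilon\in(0,1)$. With suitable parameters, this construction maps each $\Phi$ of sufficiently large size $s$, in polynomial time, to a class $\mathcal H$ with $N\ge s$ and to integers $K$ and $B>(1-\epsilon)K\ln N$ such that:*

*(a) If $\Phi$ is true, then $\mathrm{CC}(\mathcal H)\le K$.*

*(b) For each reply rule $\sigma$ there is a legal labeler $L_\sigma$, which runs in polynomial time given $\Phi$ and oracle access to $\sigma$. It is paid at least $B$ in every game, unless its calls to $\sigma$ produce a full play satisfying $\psi$.*

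If $\Phi$ is false, taking $\sigma$ to be a winning rule for the universal player gives $\mathrm{CC}(\mathcal H)\ge B$. Small formulas can be padded. The game lasts at most $|\mathcal X|$ rounds, so its value is computable in polynomial space. This proves Theorem 1.1(a), with no use of a PCP theorem.

## 4 COMPLEXITY ABOVE THE THRESHOLD

Above the threshold, (1) provides short certificates: a game in which bisection pays a lot proves that the minimax cost is large. A second use of contracts shows that such games are hard to detect.

**Proposition 4.1.** *From a graph with $n\ge4$ vertices and independence number $\alpha$, one can construct in polynomial time a class with $N=\Theta(n\log n)$ and*
$$\alpha-1\le\mathrm{CC}(\mathcal H)\le O(\alpha\log^2n).$$

Appendix C proves this and deduces Theorem 1.1(b).

**Remark:** Bisection therefore plays within a logarithmic factor of optimal in polynomial time, although its own worst-case payment cannot be estimated within $N^{1-\epsilon}$ in polynomial time unless $\mathrm P=\mathrm{NP}$.

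## 5 CONSEQUENCES FOR LEARNING ALGORITHMS

**Testing a Learner Efficiently:** To prove Theorem 1.2, we play $L_\sigma$ against the learner and check whether it pays less than $B$. A winning rule $\sigma$ may itself be hard to compute. We therefore let $\Phi$ describe an interactive proof, for which random replies are almost always good enough.

**An Unconditional Lower Bound:** The same classes show that no learner, whatever its running time, improves the leading constant in the first bound of (1).

**Corollary 5.1.** *For every $\epsilon\in(0,1)$, there are classes with arbitrarily large $\mathrm{GIC}(\mathcal H)$ and $\mathrm{CC}(\mathcal H)>(1-\epsilon)\,\mathrm{GIC}(\mathcal H)\ln N$.*

Without abstention, the analogue of GIC is the extended teaching dimension $d$. There, $O(d\log N/\log d)$ queries suffice for $d\ge2$ (Moshkov, 1982; Hegedűs, 1995). A strategic labeler can remove this saving of $\log d$ entirely. The proofs for this section are in Appendix D.

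## 6 RELATED WORKS

**Strategic Labelers:** The game, the E-VS and the bound (1) are due to Yan & Zhang (2024). We know of no earlier published classification of the computational complexity of this game.

**Learning without Abstention:** The greedy ratio was analyzed by Arkin et al. (1998) and Moshkov. NP-hardness of the ratio $(1-\epsilon)\ln N$ follows from Laber & Nogueira (2004) and Dinur & Steurer (2014). Bshouty & Makhoul (2018) survey and refine these results. That problem lies in NP, so it has no analogue of Theorem 1.1(a) unless $\mathrm{NP}=\mathrm{PSPACE}$.

**PSPACE-Hardness:** Exact optimization is PSPACE-hard for state disambiguation (Conitzer & Sandholm, 2003) and for binary search in directed graphs (Emamjomeh-Zadeh et al., 2016). In both, the instance specifies which answers each query may return. Hirahara & Ohsaka (2024) prove a sharp PSPACE approximation threshold, at factor $2$, for set cover reconfiguration. Chan et al. (2015) show that refutation-tree depth is PSPACE-hard to approximate within any additive constant.

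**Borrowed Techniques:** Covering many copies of a partition system is Feige's (1998) route to the factor $\ln N$. Lemma 3.4 is a variant of the anti-universal sets of Naor et al. (1995), and is proved by their method. Lemma 3.1 adapts a device of Atserias & Müller (2020), in which a small pointer structure locally imitates an exponentially large tree. Lemma 3.3 is an adaptive counterpart of the list-assignment arguments of Barto & Kozik (2022) and Guruswami et al. (2023). The rewinding argument in Appendix D follows Goldreich & Krawczyk (1996).

## 7 DISCUSSION

For explicitly given classes, the guarantee of E-VS bisection marks a change in complexity. Polynomial time achieves the ratio $(1+o(1))\ln N$, while a learner achieving any smaller leading constant can decide PSPACE.

**Limitations/Future Work:** The hard classes are artificial, and structured classes such as low-dimensional halfspaces may allow better ratios. The degree of the reduction's running time grows with $1/\epsilon$, so factors between $(1-o(1))\ln N$ and $1+\ln N$ remain unclassified. For randomized learners, Theorem 1.2 uses an adaptive labeler. It does not cover guarantees that hold only against a labeling oracle fixed in advance.

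## A PROOFS FOR SECTION 2

*Proof of Lemma 2.2.* **(a)** Before running the procedure, the learner searches the thresholds. The positions consistent with the threshold labels form an interval $I=[i_0,i_1]$. While some of $y_{i_0},\dots,y_{i_1-1}$ are unqueried, the learner queries a median unqueried one. Each label at least halves their number, so the search costs at most $\log_2N+1$.

At the end, all of $y_{i_0},\dots,y_{i_1-1}$ are refused. Hence the hypotheses in $I$ agree on every unrefused threshold point. From then on:

- A hypothesis outside $I$ contradicts a label, and is not in $E$.
- A guard in $I$ whose twin is in $I$ is not in $E$. This excludes every guard in $I$ except possibly those in positions $i_0$ and $i_1$.
- Suppose $u\in U$ and all its guards lie in $I$. If an obligation of $u$ is breached, then $u$ agrees with the corresponding guards on all unrefused points. So $u\in E$ only if $u$ is eligible. This applies to every member of $U$ in $I$ except possibly the last.

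Thus $E$ consists of eligible hypotheses and at most three others. If the procedure leaves at most one eligible hypothesis, then $|E|\le4$, and three more labels suffice.

**(b)** A secure $u$ agrees with all labels. It differs from each of its own guards on an unrefused point of the corresponding obligation. Any other hypothesis agrees on $Z$ with some $u'\ne u$ outside a set of at most $w$ points. Since $u$ and $u'$ differ on more than $w$ unrefused points, $u$ differs from this hypothesis on an unrefused point. ∎

## B PROOFS FOR SECTION 3

### B.1 LEMMAS

*Proof of Lemma 3.1.* **Construction:** Let $P\le12q$ be the least power of two exceeding $6q$. Each *node* $i\in\{0,\dots,P-1\}$ has a block of $O(s)$ variables. The block encodes a play $\pi_i$ and two pointers $p_i^0,p_i^1$ to nodes. We choose the encoding so that every bit string decodes to such a record. The constraints are:

- *Root:* $\pi_0$ is empty.
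- *Edge, for all $i,j$ and $a\in\{0,1\}$:* if $\pi_i$ is not full and $p_i^a=j$, then $\pi_j\in\{\pi_ia0,\ \pi_ia1\}$.
- *Leaf, for all $i$:* if $\pi_i$ is full, then $\psi(\pi_i)$ is false.

Each constraint is checked by a fan-in-two circuit of size $s^{O(1)}$ that reads at most two blocks. Give every gate of every circuit its own variable. The formula $F$ consists of the usual clauses defining each gate from its inputs, and a unit clause asserting each output. Every clause contains a gate variable.

**(a)** Read block $0$. Follow the pointers selected by a winning strategy for the existential player, reading each block reached. If the root and edge constraints on this path hold, the path reaches a full play satisfying $\psi$, which violates a leaf constraint. So at most $r+1$ blocks expose a violated constraint. Reading all gate variables of its circuit then exposes a false clause. The depth is $s^{O(1)}$.

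**(b)** The responder *names* a node by assigning it a play, and *opens* it by fixing its whole block. Initially, only node $0$ is named, with the empty play.

To open node $i$, first name it with the empty play if it has no name. If $\pi_i$ is full, set its pointers arbitrarily. Otherwise, for each $a\in\{0,1\}$, point $p_i^a$ to an unnamed node, and name that node $\pi_i\,a\,\sigma(\pi_ia)$.

When asked about a block variable, the responder opens that node if necessary, and answers from the block. When asked about a gate variable, it opens the nodes read by that circuit if necessary, and returns the gate's true value. A question names at most six nodes, so $q$ questions never exhaust them.

Suppose the answers falsify a clause. Then a gate variable in that clause was asked, so the nodes of its circuit are open and all answers about that circuit are true values. The clause must therefore assert the output of a violated constraint. Root and edge constraints hold on open nodes by construction. So a leaf constraint is violated, and its play was produced by calls to $\sigma$.

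**(c)** In a satisfying assignment, following the $2^r$ sequences of pointer choices from node $0$ reaches $2^r$ distinct plays. This requires $P\ge2^r$. ∎

*Proof of Lemma 3.3.* For a sequence $v_1,v_2,\dots$ of variables, let $\zeta_i$ be the statement $v_1=\dots=v_i=0$, with $\zeta_0$ always true. For $\kappa=(v_1,\dots,v_{k-1})$ and $a<k$, the denial $(\kappa,a)$ says that $\zeta_{a-1}$ implies $v_a=0$. The denial $(\kappa,k)$ says $\neg\zeta_{k-1}$.

Call a statement *$j$-derivable* if it follows from a nonempty set of at most $3^j$ received denials, together with at most $(3^j-1)/2$ clauses of $F$.

For $0\le i\le k-1$ and $j=k-1-i$, we define a procedure $\mathrm{Refute}(v_1,\dots,v_i)$ by induction on $j$. It uses at most $\Delta^j$ rounds and ends in one of two ways:

- *Success:* $\neg\zeta_i$ is $j$-derivable.
- *Interruption at $a$, where $1\le a\le i$:* it has received a denial $(\kappa,a)$ for a key $\kappa$ that begins with $v_1,\dots,v_i$.

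**Base Case:** If $i=k-1$, name the key $(v_1,\dots,v_{k-1})$. A denial with $a=k$ is a success, and any other denial is an interruption.

**Induction Step:** If $i<k-1$, walk down the refutation tree. At a node that asks for $v$, call $\mathrm{Refute}(v_1,\dots,v_i,v)$.

- If the call is interrupted at $a\le i$, stop with the same interruption.
- If it is interrupted at $i+1$, then "$\zeta_i$ implies $v=0$" is a received denial. Take the $0$-branch.
- If it succeeds, then "$\zeta_i$ implies $v=1$" is $(j-1)$-derivable. Take the $1$-branch.

There are at most $\Delta$ calls, and hence at most $\Delta^j$ rounds. If the walk reaches a leaf, then at most three of its branches together falsify a clause. So $\neg\zeta_i$ follows from this clause and from one to three $(j-1)$-derivable statements. These use at most $3^j$ denials and at most $3(3^{j-1}-1)/2+1=(3^j-1)/2$ clauses, so the procedure succeeds.

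The call with $i=0$ cannot be interrupted. It derives the false statement $\neg\zeta_0$, so the denials it uses form a conflict. ∎

*Proof of Lemma 3.4.* Let $R=\ell^2$, $\tau=\lceil\log_2\ell\rceil$ and $b=\lceil\ell/\tau\rceil+1$.

**Small Patterns:** There are at most $(Rk+1)^b=2^{O(\ell)}$ patterns in $[R]\times[k]$ with at most $b$ pairs. A uniform string avoids each with probability at least $\theta^b$, since $1-1/k\ge\theta$ and $1-2/k=\theta^2$. The method of conditional expectations finds a string that avoids a $\theta^b$ fraction of any given set of these patterns. Repeating on the remaining patterns gives, in time $2^{O(\ell)}$, a set $A_0\subseteq[k]^R$ of size $O(\ell)\theta^{-b}$ in which every such pattern is avoided by some member.

**Hashing:** Following Fredman et al. (1984), choose a prime $p$ with $M<p\le2M$. For $t\in[p-1]$, let $f_t(x)=1+((tx\bmod p)\bmod R)$. If distinct $x,x'\in[M]$ collide, then $t(x-x')$ is congruent modulo $p$ to a nonzero multiple of $R$ of absolute value below $p$. This holds for at most a $2/R$ fraction of the values $t$. Since $\binom\ell2\cdot2/R<1$, every set of at most $\ell$ coordinates is mapped injectively by some $f_t$.

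**Concatenation:** Choose $t$, a division of $[R]$ into $\tau$ possibly empty intervals, and a member of $A_0$ for each interval. Let $z'\in[k]^R$ agree on each interval with the member chosen for it, and put $z_\kappa=z'_{f_t(\kappa)}$. Let $A$ consist of all resulting strings $z$. Since $\tau b\le\ell+2\tau$,
$$|A|\le2M(R+1)^\tau|A_0|^\tau\le M\theta^{-\ell}2^{O(\log^2\ell)}.$$

Given a pattern with at most $\ell$ pairs, choose $f_t$ injective on its coordinates, and move the pattern to $[R]$. Scan $[R]$, closing an interval as soon as it contains at least $\lceil\ell/\tau\rceil$ pairs, until $\tau-1$ intervals are closed. The remainder is the last interval. Each interval contains at most $b$ pairs, which some member of $A_0$ avoids. The resulting $z$ avoids the pattern. ∎

### B.2 MAIN RESULT

*Proof of Proposition 3.5.* **Parameters:** Choose $k\ge4$ with $(k-3)/(k+1)>1-\epsilon$. For an integer constant $\gamma$ chosen below, set
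$$\Delta=s^c,\qquad D=s^{ck},\qquad \ell=\gamma\lceil\log_2s\rceil,$$
$$K=(k+1)D,\qquad B=(D-1)\ell,\qquad q=kB+3w.$$

For any fixed $\gamma$ and all large $s$, we have $q\le s^{ck+1}\le2^s$. So Lemma 3.1 applies, and the size of $F$ and the number $M$ of keys are bounded by powers of $s$ whose exponents depend only on $k$.

For large $s$, Lemma 3.4 gives $|A|\le sM\theta^{-\ell}$. Thus $\lambda=O(\log s)$, and in particular $\lambda<s$. Each contract has at most $|Z|^w$ obligations, where $|Z|=MDk(\lambda+1)$. Therefore
$$s\le N\le D|A|(1+2|Z|^w)\le s^{c'}\theta^{-\ell},$$
where the integer $c'$ depends on $k$ but not on $\gamma$.

Now take $\gamma=c'(k-2)(k-3)$. Since $\ln(1/\theta)=\frac12\ln(1+\frac2{k-2})\le\frac1{k-2}$,
$$\ln N\le\frac{\ell}{(k-2)(k-3)}+\frac\ell{k-2}=\frac{\ell}{k-3}.$$
Hence, for large $s$,
$$\frac{B}{K\ln N}\ge\Big(1-\frac1D\Big)\frac{k-3}{k+1}>1-\epsilon.$$

The construction takes polynomial time. Indeed, $\ell=O(\log s)$, and a conflict involves a constant number of denials, clauses and variables.

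**(a) The Learner:** To *probe* $(\kappa,j)$, query $(\kappa,j,a,0)$ for $a=1,\dots,k$ until a reply is not negative. If the reply at $a$ is positive, continue with $(\kappa,j,a,\beta)$ for $\beta=1,\dots,\lambda$. Stop at the first refusal. Replies to previously queried points are read from the history. A probe has three possible outcomes:

- *Cleared:* all $k$ replies are negative. No hypothesis of copy $j$ is eligible.
- *Solved:* there is a positive reply, and all the bits are labeled. At most one member of $U$ is eligible.
- *Blocked:* a refused point supplies a denial about $\kappa$.

A cleared probe costs at most $k$, and any probe costs at most $k+\lambda$.

If $\Phi$ is true, then $F$ has a refutation tree of depth at most $\Delta$. The learner sets $j=1$ and runs the procedure of Lemma 3.3. When the procedure names $\kappa$, the learner probes $(\kappa,j)$, increasing $j$ and repeating for as long as the outcome is cleared. It stops if all copies are cleared or a probe is solved. If a probe is blocked, it passes the denial to the procedure and keeps the current $j$.

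If the procedure finishes, the refused points that supplied its conflict form a breached obligation, and no hypothesis is eligible. So in every case, at most one hypothesis remains eligible.

There are at most $D$ cleared probes, and at most one other probe per round of the procedure. By Lemma 2.2(a), for large $s$,
$$\mathrm{CC}(\mathcal H)\le kD+\Delta^{k-1}(k+\lambda)+\log_2N+4\le(k+1)D=K.$$
The second inequality holds because $\Delta^{k-1}=D/s^c$, while $\lambda$ and $\log_2N$ are $O(\log s)$.

**(b) The Labeler:** Until it has given $B$ labels, $L_\sigma$ follows these rules.

1. It refuses every threshold point.
2. On the first query with key $\kappa$, it asks the responder of Lemma 3.1(b) for the variables of $\kappa$. This fixes $\mathrm{val}(\kappa)$. It then answers $-1$.
3. On a later query $(\kappa,j,a,\beta)$, it answers $-1$ if $a=\mathrm{val}(\kappa)$, and refuses otherwise.

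There is one exception. If a refusal would breach an obligation, the labeler *gives up* instead, and asks the responder for all variables in the at most $w$ clauses witnessing the conflict. Once it gives up or has given $B$ labels, it fixes some $h\in E$ and answers all outstanding and future queries according to $h$.

We claim that $|E|\ge2$ initially and after every reply made under rules 1–3. Let $Q_j$ be the set of pairs $(\kappa,a)$ for which some point $(\kappa,j,a,\beta)$ has been labeled. For each $\kappa$, the only possible values of $a$ are that of its first query and $\mathrm{val}(\kappa)$. So $Q_j$ is a pattern.

Since $\sum_j|Q_j|\le B=(D-1)\ell$, at least two copies satisfy $|Q_j|\le\ell$. For each of them, some $z\in A$ avoids $Q_j$, and then $(j,z)$ agrees with all labels. No obligation is breached, so both hypotheses are eligible.

They are also secure. The points of any single key distinguish every pair of members of $U$. At most $B$ keys have been queried, because the first query to each was labeled. Since $M>q$, more than $w$ keys are entirely unqueried. The claim now follows from Lemma 2.2(b).

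Thus $L_\sigma$ is legal, and it is paid at least $B$ unless it gives up. It asks the responder at most $(k-1)B+3w\le q$ questions.

Suppose it gives up. By rule 3, all denials in the conflict are true under the responder's answers. These answers also assign every variable of the witnessing clauses, so they falsify one of them. By Lemma 3.1(b), the calls to $\sigma$ have produced a full play satisfying $\psi$. ∎

## C PROOFS FOR SECTION 4

*Proof of Proposition 4.1.* Let $U$ be the vertex set, with distinct binary codes of length $\lambda=\lceil\log_2n\rceil\ge2$. Let $\Gamma(v)$ be the closed neighborhood of $v$.

Each vertex $v$ owns the $2\lambda$ points $(v,\beta,b)$, for $\beta\in[\lambda]$ and $b\in\{0,1\}$. Hypothesis $u$ is positive on $(v,\beta,b)$ exactly when $u\in\Gamma(v)$ and bit $\beta$ of $u$ is $b$. Each point owned by $u$ is a singleton obligation of $u$, so $w=1$. The guarded class has $N=n(4\lambda+1)$.

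Every $u'\ne u$ differs from $u$ on at least two points owned by $u$. If $u'\notin\Gamma(u)$, they differ on $\lambda$ such points. Otherwise, they differ on both points belonging to a bit where their codes differ.

**Lower Bound:** Fix an independent set $J$ of size $\alpha$. The labeler answers $-1$ on points owned by vertices in $J$, and refuses all other points. A vertex of $J$ stays secure until one of its own points is labeled. So $|E|\ge\alpha-t$ after $t$ labels. After $\alpha-1$ labels, the labeler switches to answering according to a member of $E$. It is legal and is paid at least $\alpha-1$.

**Upper Bound:** Let $V$ be the set of eligible vertices, with $|V|\ge2$. A maximal independent subset of $V$ dominates $V$. Hence some $v\in V$ has $t:=|\Gamma(v)\cap V|\ge|V|/\alpha$.

If $t=1$, some point owned by $v$ separates $v$ from the rest of $V$. If $t\ge2$, at most one of these $t$ vertices has their bitwise majority as its code. So some bit has a minority value that is held by at least $(t-1)/\lambda\ge t/(2\lambda)$ of them, and by at most $t/2$.

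In either case, some point owned by $v$ has at least $|V|/(2\alpha\lambda)$ members of $V$ on each side. This point is unlabeled because it splits $V$, and unrefused because $v$ is eligible. The learner queries it. Each label multiplies $|V|$ by at most $1-1/(2\alpha\lambda)$, and refusals never enlarge $V$. Lemma 2.2(a) gives
$$\mathrm{CC}(\mathcal H)\le2\alpha\lambda\ln n+\log_2N+5.\qquad∎$$

*Proof of Theorem 1.1(b).* **Membership:** The case $K=1$ is trivial, because $\log_2N\le\mathrm{CC}(\mathcal H)\le N-1$. Let $K\ge2$. On a yes-instance, (1) shows that bisection always pays at most $K\ln N+1$. On a no-instance, some sequence of replies makes it pay at least $\mathrm{CC}(\mathcal H)>K\ln N+2$. This sequence is a certificate that can be checked in polynomial time.

**Hardness:** Zuckerman (2007) shows that, for every $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha\ge n^{1-\delta}$ from those with $\alpha\le n^\delta$. Take a positive rational $\delta\le\epsilon/4$ and $K=\lceil n^{2\delta}\rceil$, and apply Proposition 4.1. For large $n$, the second case gives $\mathrm{CC}(\mathcal H)\le K$. The first gives $\mathrm{CC}(\mathcal H)\ge n^{1-\delta}-1>N^{1-\epsilon}K$. ∎

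## D PROOFS FOR SECTION 5

*Proof of Theorem 1.2.* We apply Proposition 3.5 with $\epsilon/2$ throughout, so $B>(1-\epsilon/2)K\ln N$.

Let $\mathcal L\in\mathrm{PSPACE}$, and let $x$ be an input of sufficiently large length $n$. By Shamir (1992), $\mathcal L$ has a public-coin interactive proof with perfect completeness and $R=n^{O(1)}$ rounds. Each round consists of a prover message followed by a uniform challenge, both of fixed length. Parallel repetition reduces the soundness error to $2^{-n(R+1)}$, keeping $R$ rounds and a polynomial-time verifier.

**The Test:** Build $\Phi$ with one pair $(a_i,b_i)$ for each transcript bit. The bit is $a_i$ if the prover sends it, and $b_i$ if the verifier does. The other bit of the pair is ignored. Let $\psi$ be the verifier's acceptance circuit. By perfect completeness, $\Phi$ is true when $x\in\mathcal L$.

Let $\sigma$ be the following random reply rule. For each transcript ending in a complete prover message, it holds an independent uniform challenge, sampled when first needed. It supplies the bits of that challenge, and sets ignored bits to $0$. The test plays $L_\sigma$ against the learner, and *passes* if the payment is less than $B$. Apart from the learner, it runs in polynomial time.

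**If $x\in\mathcal L$:** For each $\sigma$, the labeler is legal, so an $\epsilon$-improving learner has expected payment at most $(1-\epsilon)K\ln N$. By Markov's inequality, the test passes with probability at least $1-\frac{1-\epsilon}{1-\epsilon/2}\ge\epsilon/2$.

**If $x\notin\mathcal L$:** We show that the test passes with probability at most $2^{-n}$ for every learner. If it passes, the calls to $\sigma$ produce an accepting transcript. At most $2^n$ challenges are sampled. Since plays are built move by move, the challenges in this transcript have sampling indices $i_1<\dots<i_R\le2^n$.

Fix such a tuple of indices. A cheating prover can simulate the whole test, including the learner. At the $i_j$-th sampling, it sends the real verifier the last prover message of the transcript being extended, and uses the verifier's challenge as the sample. The simulation has the correct distribution. Whenever the fixed indices yield an accepting transcript, the real verifier accepts. So this event has probability at most $2^{-n(R+1)}$, and a union bound over at most $2^{nR}$ tuples gives the claim.

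Repeating the test $O(1/\epsilon)$ times, and accepting if it ever passes, decides $\mathcal L$ with bounded error.

**Consequences:** The forward direction of (b) follows at once. Part (c) follows because BPP with an oracle in PH is contained in PH, by the relativized theorem of Lautemann (1983).

For (d), Merlin sends the circuit for the constructed class. Arthur runs the repeated test, rejecting if the circuit makes an invalid query. Soundness holds because the bound $2^{-n}$ applies to every learner.

For the forward direction of (a), suppose the learner is deterministic and runs in polynomial time. For an arbitrary large $\Phi$, the formula is false exactly when some legal sequence of replies makes the learner pay at least $B$. Hence $\mathrm{PSPACE}=\mathrm{coNP}$.

Next, let $\psi$ be any circuit that depends only on $a_1,\dots,a_r$, and take $\sigma\equiv0$. By Proposition 3.5, the learner pays $L_\sigma$ less than $B$ exactly when $\psi$ is satisfiable. Hence $\mathrm P=\mathrm{NP}$, and so $\mathrm P=\mathrm{PSPACE}$.

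Finally, an optimal query can be computed in polynomial space. If $\mathrm P=\mathrm{PSPACE}$, this gives an optimal polynomial-time learner. If $\mathrm{BPP}=\mathrm{PSPACE}$, amplification gives a randomized learner that plays optimally except with probability $1/|\mathcal X|$. Its expected payment is at most $\mathrm{CC}(\mathcal H)+1$. Both learners are $\epsilon$-improving. ∎

*Proof of Corollary 5.1.* Apply Proposition 3.5 with $r$ large and $\psi$ a constant-size circuit that is always false. Then $\mathrm{CC}(\mathcal H)\ge B>(1-\epsilon)K\ln N$. Since $q=r^{O(1)}$, Lemma 3.1(c) shows that $F$ is unsatisfiable, so it has a refutation tree of some depth.

Fix any $T:\mathcal X\to\{+1,-1,\perp\}$. If $T$ refuses a point of every key, then Lemma 3.3 shows that its refusals breach an obligation. Querying the refused points is free and leaves no eligible hypothesis.

Otherwise, $T$ labels all points of some key. Probing that key on successive copies costs at most $kD+\lambda$ and leaves at most one eligible hypothesis.

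Lemma 2.2(a) now gives $\mathrm{GIC}(\mathcal H)\le kD+\lambda+\log_2N+4\le K$, which proves the inequality. By (1), $\mathrm{GIC}(\mathcal H)\ge(B-1)/\ln N$, which tends to infinity with $r$. ∎
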